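# The Closed Loop is Not Free in Online LQR with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of the linear quadratic regulator with unknown dynamics and bounded process noise. For Gaussian noise, Simchowitz and Foster showed that the optimal regret with $d_x$ states and $d_u$ inputs is $\widetilde\Theta(\sqrt{d_u^2d_xT})$, and that the $d_x^2$ entries of the closed-loop matrix play no part in this rate. We show that under bounded noise they do. For noise uniform on a cube, the local minimax regret as $T\to\infty$ is of order
$$d_u\sqrt{\frac{d_x(d_x+d_u)}{\log(2+d_x/d_u)}}\;\log T,$$
with constants independent of dimension. With one input this is $d_x\log T/\sqrt{\log d_x}$, whereas a learner who knows the closed loop pays at most order $\sqrt{d_x}\log T$. We also determine the rate for densities that vanish like a power at the boundary.

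The lower bound rests on a Cramér–Rao inequality in which the Hessian of a logarithmic barrier replaces the Fisher information, which is infinite here. The upper bound is attained by certainty equivalence with white exploration noise and an estimator that revisits old data.

## 1 Introduction

The linear quadratic regulator (LQR) is one of the few continuous reinforcement learning problems for which the cost of learning is known as a function of both time and dimension. The analysis of Simchowitz and Foster [SF20] divides the unknown parameters into two groups. The $d_x^2$ entries of the closed-loop matrix are excited by the process noise and need no exploration. The remaining $d_xd_u$ directions become visible only when the learner departs from the optimal feedback, as Polderman [Pol86] observed.

Under Gaussian noise only the second group matters. The hard instances in [SF20] all share one closed-loop matrix, so revealing that matrix would not improve the rate. We ask whether this is a property of LQR or of Gaussian noise:

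> *Can the parameters that need no exploration raise the cost of exploring the others?*

**Online LQR with Bounded Noise.** The state follows
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
where $(A,B)$ is unknown. The noise coordinates $w_{t,i}$ are independent, with a known density
$$f(w)=(1-w^2)^{\alpha-1}e^{-\ell(w)},\qquad |w|\le1,\qquad 1\le\alpha<2, \tag{1}$$
where $\ell$ is smooth and even. The case $\alpha=1$ includes uniform and truncated Gaussian noise. With $J_\star$ the optimal average cost, the regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(x_t^\top R_xx_t+\|u_t\|^2\big)-TJ_\star .$$

### 1.1 Contributions

Put $d=\max\{d_x,d_u\}$ and $M=d/d_u$, and define
$$\Phi_T=d_u\sqrt{d_x}\cdot\begin{cases}\sqrt{d/\log(2M)}\;\log T,&\alpha=1,\\[2pt] d^{1/\alpha-1/2}\;T^{1-1/\alpha},&1<\alpha<2.\end{cases}$$

**Theorem 1 (informal).** Near any instance with a well-conditioned closed loop, every algorithm has worst-case regret $\Omega(\Phi_T)$.

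**Theorem 2 (informal).** Certainty equivalence with white exploration noise and a suitable estimator has regret $O(\Phi_T)$ on every stabilizable instance.

The exponents of $T$ are those suggested by the classical estimation rate $n^{-1/\alpha}$ for such densities. Our subject is the factor in front, which the two theorems determine up to dimension-free constants. It has two features that are absent for Gaussian noise.

First, the closed loop enters the leading term. If it is known, the upper bound holds with $d_u$ in place of $d$ (Proposition 3). The penalty for not knowing it is therefore polynomial in $d_x/d_u$. The exponent of this penalty vanishes as $\alpha\to2$, where $\Phi_T$ becomes the Gaussian rate.

Second, at $\alpha=1$ there is a logarithm in the denominator. Past exploration becomes more informative as the closed loop is learned, and this effect lasts for about $\log M$ doubling epochs.

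### 1.2 Our Approach

Under (1), most of the information lies in the few samples whose noise falls close to $\pm1$. Each row of the closed-loop matrix has $d_x$ free parameters. These can absorb the effect of a change in $B$ on order $d_x$ of the most informative samples.

For the lower bound, the absorbing perturbation depends on the realized noise, so we do not fix a packing in advance. We integrate by parts along a data-dependent vector field that is tangent to the boundary of the set of consistent parameters.

For the upper bound, we take a central point of that set after adding dummy regressors. By symmetry, only a $1/M$ share of the squared error falls on $B$. When $\alpha=1$, we then use this estimate to extract more information from earlier epochs.

**Related Work.** Regret bounds for online LQR go back to [AS11], and [MTR19] proved $\sqrt T$ regret for certainty equivalence. Further $\sqrt T$ lower bounds appear in [CCK20, ZS22, Liu26]; they assume Gaussian noise or finite Fisher information. Polylogarithmic regret is known when prior knowledge makes the controller identifiable without exploration [CCK20, JP22, Liu26, VZL26]. We assume no such knowledge.

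Non-regular estimation in fixed dimension is classical [IH81, Smi94]. Fast rates under bounded noise are known for regression [YN24], set-membership identification [BCT98, LYC+24, ZYO25] and contextual bandits [XL26]. The authors of [ZYO25] leave the dimension dependence of their lower bound open. These works bound the error in the whole parameter. We need the error in one block, under adaptive inputs and in the presence of a much larger nuisance block.

Several of our tools adapt earlier ideas. Theorem 5 combines weighted van Trees inequalities [BMZ87], the variational bound on Fisher information of [ABBN04], and strong self-concordance of the logarithmic barrier [LLV20]. Steiner points were used in online control by [HLDY21]. Our dummy regressors resemble knockoffs [BC15], and our score function comes from dithered quantization [Sch64]. Adding noise so that data can be reused is standard in adaptive data analysis [DFH+15].

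### 1.3 Organization

Section 2 states the results and Section 3 proves the barrier inequality. Sections 4 and 5 prove the lower and upper bounds. Appendix A contains a concentration lemma used in both.

### 1.4 Preliminaries

**Assumptions.** We take $R_x\succeq I$ and $\ell\in C^2[-1,1]$ with $|\ell|,|\ell''|\le L$. For a stabilizable $(A,B)$, let $P$ be the Riccati solution, $K$ the optimal gain, $F=A+BK$ and $\Sigma=I+B^\top PB$. A subscript $0$ refers to a nominal instance with $\|P_0\|,\|B_0\|\le L$. The box $\mathcal B_\epsilon$ consists of the systems within $\epsilon$ of $(A_0,B_0)$ in every entry.

We take $\epsilon\le\epsilon_0$, where $\epsilon_0$ is small and may depend on the dimensions. Then the following hold.

- **(F1)** The map $(A,B)\mapsto K$ is analytic on $\mathcal B_\epsilon$. It is Lipschitz in Frobenius norm with a constant depending only on $L$ [SF20, Lemma 3.1 and Proposition 4].
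- **(F2)** Its derivative at $(A_0,B_0)$ in the direction $(-\Delta K_0,\Delta)$ is $-\Sigma_0^{-1}\Delta^\top P_0F_0$ [AL18; SF20, Lemma 2.1].
- **(F3)** On $\mathcal B_\epsilon$, the matrices $P,B,K$ are within $1$ of their nominal values. If $K'$ is optimal for any system in the box, then $A+BK'$ contracts the norm $\|x\|_{P_0}$ by the factor $1-1/(4L)$.

Fact (F3) follows by continuity from $F_0^\top P_0F_0\preceq(1-1/L)P_0$. Also $\|K_0\|^2\le L$.

**Algorithm Protocol and Regret.** Policies are causal and may be randomized. Write $\eta_t=u_t-Kx_t$. For a policy of finite expected cost, the Bellman equation gives
$$\mathbb E\,\mathrm{Regret}_T=\sum_{t\le T}\mathbb E\|\eta_t\|_\Sigma^2-\mathbb E\|x_{T+1}\|_P^2. \tag{2}$$

**Additional Notation.** We write $\|x\|_H^2=x^\top Hx$. The symbols $c,C,\lesssim,\asymp$ involve constants that depend only on $L$, $\alpha$ and the order of any moment being taken. In the proofs and formal statements, $O(\cdot)$ and $o(\cdot)$ refer to large times and may depend on the dimensions and $\epsilon$. They are uniform over the box and over the policies considered. Estimates involving a time index are asserted for all sufficiently large values of it.

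For a fixed coordinate $i$, the *gap* at time $t$ is $g_t=1-|w_{t,i}|$. For $0<\tau\le1$,
$$\mathbb P(g_t\le\tau)\asymp\tau^\alpha,\qquad \mathbb E\big[g_t^{-2}\mathbf 1\{g_t>\tau\}\big]\lesssim\tau^{\alpha-2}. \tag{3}$$

Let $\gamma_t$ be independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Symmetry and the Paley–Zygmund inequality give a constant $c_*\in(0,1)$ such that, for every unit vector $(v,v')$ and every real $a$,
$$\mathbb P\big(|a+\langle v,w_{t-1}\rangle+\langle v',\gamma_t\rangle|\ge c_*\big)\ge c_*. \tag{4}$$

## 2 Main Results

### 2.1 Lower Bound

Define the local minimax regret by
$$\mathcal R_T(\epsilon)=\inf_\pi\sup_{(A,B)\in\mathcal B_\epsilon}\mathbb E\,\mathrm{Regret}_T.$$

**Intuition Behind the Lower Bound.** Take $\alpha=1$. A sample with gap $g$ carries information of order $g^{-2}$ per unit of exploration energy. After $n$ steps, the closed loop can absorb the samples with $g\le d/n$. By (3), the others yield $n/d$ per unit of energy.

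About $m=\log(2M)$ recent doubling epochs contribute at this rate. Older epochs have fewer than $d_u$ samples with gaps of order $d/n$. If each epoch uses energy $\mathcal E$, its regret is about $\mathcal E+d_u^2d_xd/(m\mathcal E)$. Minimizing over $\mathcal E$ gives the rate in the theorem.

**Theorem 1.** *If $\|F_0^{-1}\|\le L$, then for every $0<\epsilon\le\epsilon_0$,*
$$\liminf_{T\to\infty}\ \mathcal R_T(\epsilon)/\Phi_T\gtrsim1 .$$

### 2.2 Upper Bound

**Theorem 2.** *For $\epsilon\le\epsilon_0$, Algorithm 1, which does not use $T$, satisfies*
$$\sup_{\mathcal B_\epsilon}\ \mathbb E\,\mathrm{Regret}_T\le C\Phi_T+O(1).$$
*A learner given a stabilizing controller instead of the box can attain the same bound on every instance with $\|P\|,\|B\|\le L$. The additive term then also depends on the instance and the controller.*

For comparison, consider the family used in [SF20], on which the closed loop under $K_0$ is known.

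**Proposition 3.** *On $\{(A,B)\in\mathcal B_\epsilon:A+BK_0=F_0\}$, some algorithm has expected regret at most $C\Phi_T'+O(1)$, where $\Phi_T'$ is $\Phi_T$ with $d$ replaced by $d_u$ and $M$ by $1$.*

Thus no argument confined to that family can prove Theorem 1.

### 2.3 Consequences for Single-Input Systems

**Corollary 4.** *Let $d_u=1$, $R_x=I$, $A_0=I/2$ and $\|B_0\|\le1$, and let the noise be uniform on the cube. For large $T$, with absolute constants,*
$$\mathcal R_T(\epsilon)\asymp\frac{d_x}{\sqrt{\log(2d_x)}}\,\log T.$$
*If the closed loop is known, the minimax regret is at most $C\sqrt{d_x}\log T$.*

*Proof.* Comparison with the zero controller gives $\|P_0\|\le4/3$. Also $F_0^{-1}=A_0^{-1}(I+B_0B_0^\top P_0)$. Hence the three results above apply with $L=5$. ∎

## 3 Variance Bounds via the Logarithmic Barrier

Let $s_j(\theta)=b_j-\langle c_j,\theta\rangle$ be finitely many affine functions, and suppose that $\mathcal P=\{\theta:\min_js_j(\theta)>0\}$ is nonempty and bounded. For $\mu>0$, put
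$$H(\theta)=\mu I+\sum_j\frac{c_jc_j^\top}{s_j(\theta)^2}.$$

**Theorem 5.** *Let $\theta$ have a bounded density $e^{-\Psi}$ on $\mathcal P$. Suppose that $\Psi$ is $C^2$, that $\|\nabla\Psi\|_{H^{-1}}$ is bounded, and that $\pm\nabla^2\Psi\preceq C_\Psi H$. Then for every function $\varphi$ that is smooth on a neighborhood of $\overline{\mathcal P}$,*
$$\operatorname{Var}\varphi(\theta)\ \ge\ \frac{\mathbb E\|\nabla\varphi\|_{H^{-1}}^2}{8+C_\Psi}-\frac{\sup\|\nabla^2\varphi\|_F^2}{\mu^2}.$$

The matrix $H$ is inverted before the expectation is taken. A few very large terms in $H$ therefore cost only a few directions, although $\mathbb EH$ may be infinite.

*Proof.* For a $C^1$ vector field $X$, write $\operatorname{div}_\Psi X=\operatorname{div}X-\langle\nabla\Psi,X\rangle$. If $\|X\|_H$ and $\operatorname{div}_\Psi X$ are bounded, then
$$\mathbb E\operatorname{div}_\Psi X=0. \tag{5}$$
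To see this, apply the divergence theorem on $\{\min_js_j\ge\tau\}$. On the facet $s_j=\tau$ we have $|\langle c_j,X\rangle|\le\tau\|X\|_H$, so the flux vanishes as $\tau\to0$.

Take $p=H^{-1}\nabla\varphi$, and note that $\|p\|_H$ is bounded. Put $\hat c_j=H^{-1/2}c_j/s_j$ and $a_j=\langle c_j,p\rangle/s_j$. Differentiation gives $Dp=H^{-1/2}GH^{1/2}$, where $G$ is the symmetric matrix
$$G=H^{-1/2}\nabla^2\varphi\,H^{-1/2}-2\sum_ja_j\hat c_j\hat c_j^\top .$$
Since $\sum_j\hat c_j\hat c_j^\top\preceq I$,
$$\Big\|\sum_ja_j\hat c_j\hat c_j^\top\Big\|_F^2=\sum_{j,l}a_ja_l\langle\hat c_j,\hat c_l\rangle^2\le\sum_ja_j^2\sum_l\langle\hat c_j,\hat c_l\rangle^2\le\sum_ja_j^2\le\|p\|_H^2 .$$
With $\zeta=\mu^{-2}\sup\|\nabla^2\varphi\|_F^2$, it follows that
$$\operatorname{tr}\big((Dp)^2\big)=\|G\|_F^2\le8\|p\|_H^2+2\zeta.$$
In particular, $\operatorname{div}_\Psi p$ and $\|(Dp)p\|_H$ are bounded.

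The product rule gives Bochner's identity,
$$\operatorname{div}_\Psi\big((\operatorname{div}_\Psi p)\,p-(Dp)p\big)=(\operatorname{div}_\Psi p)^2-\operatorname{tr}\big((Dp)^2\big)-p^\top\nabla^2\Psi\,p .$$
Set $q=\mathbb E\|p\|_H^2=\mathbb E\|\nabla\varphi\|^2_{H^{-1}}$. By (5),
$$\mathbb E(\operatorname{div}_\Psi p)^2\le(8+C_\Psi)q+2\zeta.$$
Applying (5) to $(\varphi-\mathbb E\varphi)p$ gives $q=-\mathbb E[(\varphi-\mathbb E\varphi)\operatorname{div}_\Psi p]$. If $q>0$, Cauchy–Schwarz yields
$$\operatorname{Var}\varphi\ge\frac{q^2}{(8+C_\Psi)q+2\zeta}\ge\frac q{8+C_\Psi}-\zeta .$$
If $q=0$, the claim is trivial. ∎

## 4 Proof of Lower Bound (Theorem 1)

Draw $(A,B)$ uniformly from $\mathcal B_\epsilon$, and fix a policy of finite expected cost. Expectations in this section include this draw unless we say otherwise.

### 4.1 From Regret to Estimation

For a fixed instance, let $U_t$ be the expected regret at time $t$, and let $E_t$ be the sum in (2) up to time $t$. The stage cost is at least $\|x\|_P^2/\|P\|$, so (2) gives
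$$U_{t+1}\ge(1-1/\|P\|)\,U_t+E_t/\|P\|-J_\star.$$
By induction $U_t\ge-\|P\|J_\star$, and hence $U_T\ge E_{T-1}/\|P\|-\|P\|J_\star$. It therefore suffices to prove that
$$\mathcal E:=\sum_{t<T}\mathbb E\|\eta_t\|^2\gtrsim\Phi_T.$$

We may assume $\mathcal E\le\Phi_T$. We consider $n=2^k\in[\sqrt T,T)$ if $\alpha=1$, and $n=2^k\in[T/2,T)$ if $\alpha>1$. In both cases $\mathcal E=o(\sqrt n)$.

Write $x_t=\bar x_t+\tilde x_t$, where $\bar x_{t+1}=F\bar x_t+w_t$ and $\bar x_1=0$. Then $\tilde x_{t+1}=F\tilde x_t+B\eta_t$. Since $\sum_j\|F^j\|\lesssim1$ by (F3),
$$\sum_{t\le n}\mathbb E\|\tilde x_t\|^2\lesssim\mathcal E=o(\sqrt n). \tag{6}$$

The next lemma adapts [SF20, Lemma 4.4].

**Lemma 4.1.** *Let $\mathcal E_k=\sum_{n/2<t\le n}\mathbb E\|\eta_t\|^2$. Some estimator based on the first $n$ transitions satisfies*
$$\mathbb E\|\hat K-K\|_F^2\lesssim\mathcal E_k/n+O(n^{-3}).$$

*Proof.* Regress $u_t$ on $x_t$ over $n/2<t\le n$, and project onto a fixed Frobenius ball containing all optimal gains. If $\sum x_tx_t^\top\succeq cnI$, the squared error is at most $\sum\|\eta_t\|^2/(cn)$.

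For each unit $v$, (4) and Azuma's inequality give $\sum\langle v,x_t\rangle^2\gtrsim n$ with probability $1-e^{-cn}$. By (6) and Markov's inequality, $\sum\|x_t\|^2\le n^4$ with probability $1-O(n^{-3})$. A union bound over an $n^{-2}$-net gives the required matrix inequality with probability $1-O(n^{-3})$. ∎

### 4.2 The Information That Survives the Closed Loop

For a small constant $c_0$, define
$$r_t=\Big(\frac{c_0d}{n}\max\Big\{1,\sqrt{\frac n{Mt}}\Big\}\Big)^{1/\alpha},\qquad r=r_n,\qquad \mathcal I_n=\sum_{t\le n}r_t^{\alpha-2}\,\mathbb E\|\eta_t\|^2 .$$

**Lemma 4.2.** *Every estimator based on the first $n$ transitions satisfies*
$$\mathbb E\|\hat K-K\|_F^2\gtrsim\frac{d_xd_u^2}{\mathcal I_n+O(1)}.$$

*Proof.* **Step 1: one row at a time.** Define $\varphi^{(i)}=-\Sigma_0K(P_0F_0)^{-1}e_i\in\mathbb R^{d_u}$, and define $\hat\varphi^{(i)}$ in the same way from $\hat K$. Then
$$\sum_i\|\hat\varphi^{(i)}-\varphi^{(i)}\|^2\lesssim\|\hat K-K\|_F^2.$$

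Fix $i$, let $\theta$ be the $i$th row of $[A\ B]$, and put $z_t=(x_t,u_t)$. Given the data, the policy's random seed and the other rows, the density of $\theta$ on its box is proportional to
$$\prod_{t\le n}f(x_{t+1,i}-\langle\theta,z_t\rangle).$$
By (1), this density satisfies the hypotheses of Theorem 5 with $C_\Psi=L+1$. The functions $s_j$ are the distances to the faces of the box and the quantities $1\pm(x_{t+1,i}-\langle\theta,z_t\rangle)=1\pm w_{t,i}$. Thus
$$H\preceq\mu I+H_{\rm box}+2\sum_{t\le n}z_tz_t^\top/g_t^2,$$
where $H_{\rm box}$ collects the terms from the faces.

Take $\mu=\mu_0+\mathcal I_n/d_u$, where $\mu_0$ is large and independent of $n$. Let $N$ be the matrix whose columns are the $\theta$-gradients of the entries of $\varphi^{(i)}$. Applying Theorem 5 to each entry and averaging over the conditioning gives
$$\mathbb E\|\hat\varphi^{(i)}-\varphi^{(i)}\|^2\ge c\,\mathbb E\operatorname{tr}(N^\top H^{-1}N)-O(\mu^{-2}). \tag{7}$$

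**Step 2: a good event.** Let $\mathcal S=\{t\le n:g_t\le r_t\}$ and $\mathcal S_0=\mathcal S\cap[1,n/M]$. We claim that the following hold together with probability at least $1/2$.

- (a) $|\mathcal S_0|\le d_u/2$ and $|\mathcal S|\le c_1d$, where $c_1$ is the constant in Lemma A.1.
- (b) $\sum_{t\notin\mathcal S}\|\eta_t\|^2/g_t^2+r^{-2}\sum_{t\in\mathcal S\setminus\mathcal S_0}\|\eta_t\|^2\lesssim\mathcal I_n$.
- (c) $\big\|\sum_{t\notin\mathcal S}x_tx_t^\top/g_t^2\big\|\lesssim d/r^2$.
- (d) If $d_x>d_u$, then $\|\sum_{t\in\mathcal S}a_tx_t\|\gtrsim\sqrt d\,\|a\|$ for every $a$.
- (e) $H_{\rm box}\preceq\mu_0I$.

It suffices that each item fail with probability at most $1/10$.

By (3), $\mathbb E|\mathcal S_0|\lesssim c_0d_u$ and $\mathbb E|\mathcal S|\lesssim c_0d$, which gives (a) for small $c_0$. Item (b) follows from (3) and Markov's inequality, because $g_t$ is independent of $\eta_t$.

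For (c), use Lemma A.1(a) with $\omega_t=(r/g_t)^2\mathbf 1\{t\notin\mathcal S\}$. These weights satisfy $\mathbb E\sum\omega_t\lesssim d$, and $\mathbb E\sum\omega_t\|\tilde x_t\|^2=o(1)$ by (6).

For (d), note that $\max_tr_t^\alpha=O(n^{-1/2})$. Hence $\mathbb P(1\in\mathcal S)=o(1)$ and $\mathbb E\sum_{t\in\mathcal S}\|\tilde x_t\|^2=o(1)$. Now apply (a) and Lemma A.1(b). Finally, (e) holds for large $\mu_0$.

**Step 3: directions that the samples in $\mathcal S$ cannot see.** Work on the good event. Let $\Pi$ be the orthogonal projection of $\mathbb R^{d_u}$ onto $\{\eta_t:t\in\mathcal S_0\}^\perp$. Its rank is at least $d_u/2$. Let $Y$ be the minimum-norm solution of
$$Y^\top x_t=-\Pi\eta_t\qquad(t\in\mathcal S).$$
If $d_x\le d_u$, then $\mathcal S=\mathcal S_0$ and $Y=0$. Otherwise $Y$ exists by (d), and (b) gives
$$\|Y\|_F^2\lesssim r^2\mathcal I_n/d\le r^\alpha\mathcal E/d=o(1).$$

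Define
$$W=\begin{bmatrix}Y-K^\top\Pi\\ \Pi\end{bmatrix},\qquad\text{so that}\qquad W^\top z_t=Y^\top x_t+\Pi\eta_t .$$
The last vector vanishes on $\mathcal S$. Using (b), (c), (e) and $\|W\|_F^2\lesssim d_u$, we get
$$\operatorname{tr}(W^\top HW)\lesssim\mu d_u+\mathcal I_n\lesssim\mu d_u .$$

By (F2), $N^\top[-K\ \ I]^\top$ is the identity at the nominal instance. For small $\epsilon_0$, it is within $1/4$ of the identity throughout the box. Therefore $\operatorname{tr}(N^\top W)\ge3d_u/8-o(1)$. By Cauchy–Schwarz,
$$\operatorname{tr}(N^\top H^{-1}N)\ge\frac{\operatorname{tr}(N^\top W)^2}{\operatorname{tr}(W^\top HW)}\gtrsim\frac{d_u}\mu .$$
For large $\mu_0$, the right side of (7) is thus at least $cd_u/\mu$. Summing over $i$ proves the lemma. ∎

### 4.3 Completing the Proof

The two lemmas give
$$(\mathcal E_k+o(1))\,(\mathcal I_n+O(1))\gtrsim n\,d_xd_u^2. \tag{8}$$
If $\alpha>1$, use $\mathcal E_k\le\mathcal E$, $\mathcal I_n\lesssim(n/d)^{2/\alpha-1}\mathcal E$ and $n\asymp T$. This gives $\mathcal E\gtrsim\Phi_T$.

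If $\alpha=1$, then $\mathcal I_n\asymp(n/d)\,\mathcal W_k$, where
$$\mathcal W_k=\sum_{t\le2^k}\min\big\{1,\sqrt{Mt/2^k}\big\}\,\mathbb E\|\eta_t\|^2 .$$
For fixed $t$, the weights sum over $k$ to at most $C\log(2M)$. Hence $\sum_k\mathcal W_k\lesssim\mathcal E\log(2M)$, while $\sum_k\mathcal E_k\le\mathcal E$.

Inequality (8) now reads $(\mathcal E_k+o(1))(\mathcal W_k+o(1))\gtrsim d_u^2d_xd$. Take square roots, sum over the order $\log T$ admissible values of $k$, and apply Cauchy–Schwarz. The result is
$$d_u\sqrt{d_xd}\,\log T\lesssim\sqrt{\log(2M)}\,\big(\mathcal E+o(\log T)\big),$$
which proves the theorem. ∎

## 5 Algorithm and Proof of Upper Bound (Theorem 2)

Epoch $k\ge0$ consists of the times $2^k<t\le2^{k+1}$. The algorithm *recycles* old data if $\alpha=1$ and $M\ge4$, and in that case we put $m=\lfloor\frac12\log_2M\rfloor$. Otherwise we put $m=1$. For a large constant $\kappa\ge1$, define
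$$r_k=(d/2^k)^{1/\alpha},\qquad\sigma_k^2=\kappa r_k\sqrt{\frac{d_x}{dm}},\qquad s_k=\frac{r_k}{\sigma_k\sqrt d}.$$
Let $\xi_t$ be the first $d_u$ coordinates of $\gamma_t$. When $\alpha=1$, define
$$\psi(y)=\operatorname{sign}(y)\,\mathbf 1\{|y|>1\}/f(1).$$

**Algorithm 1.** Play $u_1=0$ and set $\hat K_0=K_0$. In each epoch $k$, perform the following steps.

1. **Explore.** Play $u_t=\hat K_kx_t+\sigma_k\xi_t$.

2. **Estimate.** For each row $i$, form the polytope of all $\vartheta\in\mathbb R^{d_x+d}$ with
$$|x_{t+1,i}-\langle\vartheta,(x_t,\gamma_t)\rangle|\le1$$
throughout the second half of the epoch. Write its Steiner point as $(\hat a,\sigma_k\hat b,\,\cdot\,)$, with $\hat a\in\mathbb R^{d_x}$ and $\hat b\in\mathbb R^{d_u}$. If the diameter exceeds $1$, take $\hat a$ and $\hat b$ to be the $i$th rows of $A_0+B_0\hat K_k$ and $B_0$ instead.

3. **Recycle** (when applicable, and $k\ge m$). For each row, draw independent standard Gaussian vectors $Z,Z'$. Put $a'=\hat a+r_kZ/\sqrt d$ and $b'=\hat b+s_kZ'$, and compute
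$$\tilde b=b'+\frac1m\sum_{j=k-m}^{k-1}\frac1{2^j\sigma_j}\sum_{t\in\text{epoch }j}\xi_t\,\psi\big(x_{t+1,i}-\langle a',x_t\rangle-\langle b',u_t-\hat K_kx_t\rangle\big).$$
Let $b^+$ be the projection of $\tilde b$ onto the ball of radius $s_k\sqrt{d_um}$ about $\hat b$. If this step is skipped, let $b^+=\hat b$.

4. **Update.** Let $\hat F$ and $\hat B$ have rows $\hat a$ and $b^+$. Project $(\hat F-\hat B\hat K_k,\hat B)$ onto $\mathcal B_\epsilon$, and let $\hat K_{k+1}$ be the optimal gain of the result.

The Steiner point of a compact convex set $\mathcal Z$ is $\mathbb E[Z\max_{h\in\mathcal Z}\langle Z,h\rangle]$, with $Z$ standard Gaussian. It lies in $\mathcal Z$, commutes with rigid motions, and is Lipschitz in Hausdorff distance with a dimension-dependent constant [Sch14]. The last $d-d_u$ coordinates of $\gamma_t$ are the dummy regressors. They never enter the system.

**Preliminaries.** Let $\mathcal F_k$ be the history at the start of epoch $k$, and put
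$$D_k=\hat K_k-K,\qquad X_k=\frac{\|D_k\|_F^2}{d_u\sigma_k^2}.$$
When the epoch is fixed, we write $n=2^k$ and drop the index from $r_k,\sigma_k,s_k$. Both $s$ and $\sigma$ are fixed multiples of $\sqrt r$.

By (F3), the states are bounded by $O(1)$ on every sample path. Restart $\bar x_{t+1}=F\bar x_t+w_t$ from zero at the start of the epoch, and put $z_t=(x_t,\gamma_t)$ and $\bar z_t=(\bar x_t,\gamma_t)$. The difference $x_t-\bar x_t$ is a stable filter of $\eta_t=D_kx_t+\sigma\xi_t$, plus a decaying initial term. On the second half of the epoch, therefore,
$$\|z_t-\bar z_t\|\le O(\|D_k\|)+o(1)\le c_*/4, \tag{9}$$
provided that $\epsilon_0$ is small.

Let $\Gamma_k=2^{-k}\sum_{t\in\text{epoch }k}x_tx_t^\top$. The same comparison and Lemma A.1(a) show that $\|\Gamma_k\|\lesssim1$, except with probability $e^{-cn}$. Hence
$$\sum_{t\in\text{epoch }k}\mathbb E\|\eta_t\|_\Sigma^2\lesssim2^kd_u\sigma_k^2\,(1+\mathbb EX_k). \tag{10}$$
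We will show that $\mathbb EX_k\lesssim1$.

### 5.1 Estimation from One Epoch

Fix a row $i$. Let $a$ and $b$ be the $i$th rows of $A+B\hat K_k$ and $B$. The polytope in Step 2 is $(a,\sigma b,0)+\mathcal Z$, where
$$\mathcal Z=\{h:\ |w_{t,i}-\langle h,z_t\rangle|\le1\text{ on the second half of the epoch}\}.$$
Define $\bar{\mathcal Z}$ in the same way from $\bar z_t$. This second polytope is independent of $\mathcal F_k$.

**Lemma 5.1.** *Let $\mathcal U$ be an $\mathcal F_k$-measurable subspace of dimension $q\ge1$, and let $C(q/n)^{1/\alpha}\le\rho\le1$. With probability at least $1-Ce^{-cn\rho^\alpha}$, both $\mathcal Z\cap\mathcal U$ and $\bar{\mathcal Z}\cap\mathcal U$ lie in the centered ball of radius $\rho$.*

*Proof.* Let $\mathcal N$ be the set of even times in the second half of the epoch with $g_t\le c_*\rho/4$. By (3) and Chernoff's bound, $|\mathcal N|\gtrsim n\rho^\alpha$ with the stated probability. Then $|\mathcal N|$ is at least a large multiple of $q$.

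Condition on the gaps at even times. For $t\in\mathcal N$, the variables $w_{t-1}$, $\gamma_t$ and $\operatorname{sign}(w_{t,i})$ keep their laws and remain independent of the noise up to time $t-2$. For a fixed unit vector $h$, (4) shows that the event
$$-\operatorname{sign}(w_{t,i})\langle h,\bar z_t\rangle\ge c_* \tag{11}$$
has conditional probability at least $c_*/2$. By Azuma's inequality, it occurs at least $c_*|\mathcal N|/4$ times, except with probability $e^{-c|\mathcal N|}$. Take a union bound over a net of the unit sphere of $\mathcal U$ with small constant mesh $\tau$.

By Lemma A.1(a), except with probability $e^{-|\mathcal N|}$,
$$\sum_{t\in\mathcal N}\langle h-h',\bar z_t\rangle^2\lesssim\tau^2|\mathcal N|\qquad\text{for all }h,h'\in\mathcal U\text{ with }\|h-h'\|\le\tau.$$
For small $\tau$, every unit $h\in\mathcal U$ therefore satisfies (11) at some $t\in\mathcal N$, with $c_*/2$ on the right. By (9), the same holds for $z_t$ with $c_*/4$. The constraint at that time excludes $\lambda h$ for every $\lambda>\rho$. ∎

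Let $e=\hat a-a$ and $\delta=\hat b-b$.

**Lemma 5.2.** *There is a pair $(\bar e,\bar\delta)$, independent of $\mathcal F_k$, such that for every fixed $p$ and every fixed matrix $D$ with $d_u$ rows,*
$$\|\bar e\|_{L^p}\lesssim r,\qquad\|D^\top\bar\delta\|_{L^p}\lesssim s\|D\|_F,\qquad\|e-\bar e\|_{L^p}=o(r),\qquad\|\delta-\bar\delta\|_{L^p}=o(s).$$

*Proof.* Let $(\bar e,\sigma\bar\delta,\,\cdot\,)$ be the Steiner point of $\bar{\mathcal Z}$, or zero if the diameter exceeds $1$. By Lemma 5.1, this vector has $L^p$ norm at most $Cr$.

The sequence $(\gamma_t)$ is rotation invariant and independent of $(\bar x_t,w_t)$. The last $d$ coordinates of the Steiner point therefore have a rotation-invariant law. A uniform unit vector in $\mathbb R^d$ has marginals with $L^p$ norm at most $C/\sqrt d$. Since $s=r/(\sigma\sqrt d)$, this proves the second bound.

Lemma 5.1 also gives $\|e\|_{L^p}+\sigma\|\delta\|_{L^p}=O(r)$. Since $\|b^+-\hat b\|=O(s)$, (F1) implies that $D_k\to0$ in probability. By (9), the maximum $\varepsilon$ of $\|z_t-\bar z_t\|$ over the second half also tends to zero in probability.

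Let $\rho$ be the largest norm of a point in either polytope, and let $g$ be the smallest gap in the epoch. If $h$ lies in one polytope, the triangle inequality shows that $h/(1+\varepsilon\rho/g)$ lies in the other. Their Hausdorff distance is thus at most $\varepsilon\rho^2/g$.

Both $\rho/r$ and $r/g$ are bounded in probability, by Lemma 5.1 and (3). So the Steiner points differ by $o(r)$ in probability. The higher moment bounds upgrade this to $L^p$. ∎

By (F1),
$$\|D_{k+1}\|_F^2\lesssim\sum_{\text{rows}}\big(\|b^+-b\|^2+\|e\|^2\big),\qquad\text{and by definition}\qquad\frac{d_xs^2}{\sigma^2}=\frac m{\kappa^2}. \tag{12}$$
The terms $\|e\|^2$ are $o(\sigma^2)$ in every $L^p$. Lemma 5.2 and the projection in Step 3 give $\|b^+-b\|_{L^p}\lesssim s\sqrt{d_um}$. Therefore
$$\|X_k\|_{L^p}\lesssim m^2. \tag{13}$$
If the algorithm does not recycle, then $m=1$ and this is the bound we need.

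### 5.2 Recycling Old Epochs

Now let $\alpha=1$ and $M\ge4$. The quantity $\beta=2^j\sigma_j^2$ does not depend on $j$, and $s^2=r/\beta$. Since $2^m\le\sqrt M$,
$$s\,\sigma_j\sqrt{d_u}\le rM^{-1/4}\qquad(k-m\le j\le k). \tag{14}$$
For every real $h$, (1) gives
$$|\mathbb E\psi(w_{t,i}-h)+h|\lesssim h^2,\qquad\mathbb E\psi(w_{t,i}-h)^2\lesssim|h|. \tag{15}$$

By (15), a more accurate prediction makes an old sample less noisy. However, our prediction depends on the old noise through $\hat K_k$. The Gaussian perturbations in Step 3 allow us to control this dependence.

**Lemma 5.3.** *With a constant independent of $\kappa$,*
$$\mathbb E\|b^+-b\|^2\lesssim\frac{d_us^2}m\,(1+\mathbb EX_k).$$

*Proof.* **Step 1: the main term.** Put $e'=a'-a$, $\delta'=b'-b$ and $v=e'-D_k^\top\delta'$. For $t$ in epoch $j$, the argument of $\psi$ is $w_{t,i}-h_t$, where
$$h_t=\langle v+D_j^\top\delta',x_t\rangle+\sigma_j\langle\delta',\xi_t\rangle .$$
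Define
$$\chi_t=\psi(w_{t,i}-h_t)-\int\psi(w-h_t)f(w)\,dw,\qquad S=\sum_j\sum_t\sigma_j\xi_t\chi_t,$$
where the sums run over the recycled epochs.

By Azuma's inequality, $2^{-j}\sum_t\xi_t\xi_t^\top-I$ and $2^{-j}\sum_t\xi_tx_t^\top$ are $O(n^{-1/2})$ in every $L^p$. By Lemma 5.2 and (13), both $v+D_j^\top\delta'$ and $\sigma_j\delta'$ are $O(r)$ in every $L^p$. The linear term in (15) therefore cancels $\delta'$ up to a remainder of size $O(n^{-1/2}s+r^2/\sigma)$. Thus
$$\tilde b-b=\frac S{m\beta}+o(s)\quad\text{in }L^2. \tag{16}$$

**Step 2: a change of measure.** Given the history through epoch $k$, before this row's perturbations are drawn,
$$\delta'\sim\mathcal N(\delta,s^2I),\qquad v\mid\delta'\sim\mathcal N(e-D_k^\top\delta',\,r^2I/d).$$
Define $\mathbb Q$ by replacing these two means with $\bar\delta$ and $\bar e$. Under $\mathbb Q$, the pair $(v,\delta')$ is independent of $\mathcal F_k$.

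The log likelihood ratio is
$$\Lambda=\log\frac{d\mathbb P}{d\mathbb Q}=\langle y',Z'\rangle+\langle y,Z\rangle+\tfrac12\|y'\|^2+\tfrac12\|y\|^2,$$
where
$$y'=\frac{\delta-\bar\delta}s,\qquad y=\frac{e-\bar e-D_k^\top\delta'}{s\sigma}.$$
Under $\mathbb P$, $Z'$ is independent of $y'$ and $Z$ is independent of $y$. Hence $\Lambda$ is at most $\|y\|^2+\|y'\|^2$ plus the squares of two standard Gaussians. Lemma 5.2 and (13) give
$$\Lambda_+/d_u\le U(1+X_k)+o(1). \tag{17}$$
Here and below, $U$ denotes a nonnegative variable whose conditional moments given $\mathcal F_k$ are $\lesssim1$. The remainder is small in every $L^p$.

**Step 3: a martingale bound.** Define
$$V=\sum_j\sum_t\sigma_j^2\big(|\langle v+D_j^\top\delta',x_t\rangle|+\sigma_j\|\delta'\|\big),\qquad V_0=m\beta r,\qquad\bar\sigma=\sigma_{k-m}.$$
Work under $\mathbb Q$ and condition on $(v,\delta')$. Given the past and $\xi_t$, the variable $\chi_t$ is centered and bounded by $C$. Its variance is at most $C|h_t|$ by (15).

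For a unit vector $u$ and $0\le\lambda\le1/\bar\sigma$, the conditional mean of $e^{\lambda\sigma_j\langle u,\xi_t\rangle\chi_t}$ is therefore at most
$$1+C\lambda^2\sigma_j^2\langle u,\xi_t\rangle^2e^{C|\langle u,\xi_t\rangle|}\,|h_t|.$$
Average over the sub-Gaussian vector $\xi_t$ using Cauchy–Schwarz, and iterate over $t$. This gives
$$\mathbb E_{\mathbb P}\exp\big(\lambda\langle u,S\rangle-C\lambda^2V-\Lambda\big)=\mathbb E_{\mathbb Q}\exp\big(\lambda\langle u,S\rangle-C\lambda^2V\big)\le1 .$$

Let $\lambda_0=\sqrt{d_u/V_0}$, so that $\lambda_0^2\bar\sigma^2=2^m/(mM)\le M^{-1/2}$. Average the last inequality over a $1/2$-net of at most $5^{d_u}$ vectors $u$. Then sum it over $\lambda_l=2^l\lambda_0\le1/\bar\sigma$, $l\ge0$, with weights $2^{-l-1}$. By Markov's inequality, there is a variable $\Xi\ge0$ with $\mathbb P(\Xi>x)\le e^{-x}$ such that, for all these $l$,
$$\|S\|\lesssim\lambda_lV+\Lambda_+/\lambda_l+(d_u+\Xi)/\lambda_0 .$$
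Choosing $\lambda_l$ nearest to $\sqrt{\Lambda_+/V}$ yields
$$\frac{\|S\|^2}{d_uV_0}\lesssim\Big(\frac V{V_0}\Big)^2+\frac V{V_0}\cdot\frac{\Lambda_+}{d_u}+\frac1{\sqrt M}\Big(\frac{\Lambda_+}{d_u}\Big)^2+(1+\Xi)^2. \tag{18}$$

**Step 4: taking expectations.** Note that $v+D_j^\top\delta'=e'+(D_j-D_k)^\top\delta'$. On the event that $\|\Gamma_j\|\lesssim1$ for all recycled $j$,
$$\frac V{V_0}\lesssim\frac{\|e'\|}r+\frac1{mr}\sum_j\big(\|D_j^\top\delta'\|+\|D_k^\top\delta'\|+\sigma_j\|\delta'\|\big).$$
The complement of this event contributes $o(1)$. By Lemma 5.2, (13) and (14),
$$V/V_0\le U+U',\qquad\text{where}\qquad\|U'\|_{L^2}\lesssim mM^{-1/4}.$$
By (13) and (17), the expectation of (18) is therefore at most
$$C\big(1+\mathbb EX_k+m^3M^{-1/4}+m^4M^{-1/2}\big)\lesssim1+\mathbb EX_k .$$
Since $d_uV_0/(m\beta)^2=d_us^2/m$, equation (16) proves the stated bound for $\tilde b$.

Finally, the projection in Step 3 adds at most $(\|\delta\|-s\sqrt{d_um})_+$ to the error. The mean square of this term is at most $\mathbb E\|\delta\|^4/(s^2d_um)\lesssim d_us^2/m$. ∎

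### 5.3 Completing the Proofs

*Proof of Theorem 2.* If the algorithm recycles, Lemma 5.3 and (12) give
$$\mathbb EX_{k+1}\le C\kappa^{-2}(1+\mathbb EX_k)+o(1).$$
Choose $\kappa^2\ge2C$. Then $\limsup_k\mathbb EX_k\le1$. If the algorithm does not recycle, (13) gives $\mathbb EX_k\lesssim1$. In both cases, (2) and (10) imply
$$\mathbb E\,\mathrm{Regret}_T\lesssim O(1)+\sum_{2^k\le T}2^kd_u\Big(\frac d{2^k}\Big)^{1/\alpha}\sqrt{\frac{d_x}{dm}}\lesssim O(1)+\Phi_T .$$

Now suppose that the learner has only a stabilizing controller. It plays that controller with added noise $\xi_t$. It stops once all systems consistent with the data lie in a box centered at one of them, with radius at most that center's $\epsilon_0$. The true system is always consistent, so it lies in this box.

The stopping time has an exponential tail. Indeed, the regressors are bounded. By (3) and (4), each pair of steps excludes a neighborhood of any given wrong parameter with probability bounded below. Finitely many such neighborhoods cover a small sphere about the truth, and the consistent set is convex.

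This phase thus costs $O(1)$ in expectation. The learner then runs Algorithm 1 on the box. Its center has norm bound at most $L+1$ by (F3), and the bounded initial state affects only the $O(\cdot)$ and $o(\cdot)$ terms above. ∎

*Proof of Proposition 3.* Put $r_k'=(d_u/2^k)^{1/\alpha}$ and $\sigma_k^2=r_k'\sqrt{d_x/d_u}$. Explore as in Algorithm 1, and after each epoch use the optimal gain of any consistent system in the family.

A row error $\delta$ in $B$ corresponds to the point $((\hat K_k-K_0)^\top\delta,\sigma_k\delta,0)$ of $\mathcal Z$. Such points lie in an $\mathcal F_k$-measurable subspace of dimension $d_u$. Lemma 5.1 gives $\sigma_k\|\delta\|_{L^2}\lesssim r_k'$, and hence $\mathbb EX_{k+1}\lesssim1$. Summing (10) proves the claim. ∎

## 6 Conclusion

For the noise laws (1), we have determined how the asymptotic regret of online LQR depends on both dimensions. White exploration noise remains optimal up to constants, but the closed-loop parameters now affect the leading term.

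The results are asymptotic. We have not tracked the additive terms or the time at which the rates take effect, and the constants depend on $\alpha$ and $L$. The algorithm also uses the exact noise support and the independence of the noise coordinates. Finding the dimension dependence for other supports, such as a Euclidean ball, would require new arguments.

## Appendix A: Concentration Bounds

We use two results of [RV13, Theorem 2.1 and Corollary 2.4]. Let $X$ have independent, centered, unit-variance coordinates bounded by $C$. Then for every matrix $G$, vector $y$ and $u>0$,
$$\mathbb P(\|GX\|>\|G\|_F+u)\le2e^{-cu^2/\|G\|^2},\qquad\mathbb P\big(\|GX-y\|<\tfrac12\|G\|_F\big)\le2e^{-c\|G\|_F^2/\|G\|^2}. \tag{19}$$
Our noise coordinates have variance $\asymp1$, so these bounds apply after rescaling.

**Lemma A.1.** *Let $\bar x_{t+1}=F\bar x_t+w_t$ with $\bar x_1=0$ and $\sum_j\|F^j\|\lesssim1$, and let $\bar z_t=(\bar x_t,\gamma_t)$. Fix $i$ and condition on the sequence $(w_{t,i})_t$. The weights and the set below may depend on this sequence.*

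*(a) Let $\omega_t\in[0,1]$ be finitely many weights, let $\mathcal U$ be a subspace of dimension $q\ge1$, and let $u\ge0$. With probability at least $1-e^{-u}$, every unit $h\in\mathcal U$ satisfies*
$$\sum_t\omega_t\langle h,\bar z_t\rangle^2\lesssim\sum_t\omega_t+q+u.$$

*(b) There is a constant $c_1>0$ with the following property. If $\mathcal S$ is a set of at most $c_1d_x$ times and $1\notin\mathcal S$, then with probability at least $0.99$,*
$$\Big\|\sum_{t\in\mathcal S}a_t\bar x_t\Big\|\gtrsim\sqrt{d_x}\,\|a\|\qquad\text{for all }a .$$

*Proof.* (a) Fix a unit vector $h=(v,v')$. The vector $(\sqrt{\omega_t}\langle v,\bar x_t\rangle)_t$ has the form $GX+y$, where $X$ collects the rescaled noise coordinates other than the $i$th. Summability of $\|F^j\|$ gives
$$\|G\|\lesssim1,\qquad\|G\|_F^2+\|y\|^2\lesssim\sum_t\omega_t.$$
By (19), its squared norm is at most $C(\sum_t\omega_t+u)$, except with probability $2e^{-u}$. Bernstein's inequality gives the same bound for $\sum_t\omega_t\langle v',\gamma_t\rangle^2$. A union bound over a $1/4$-net of size $9^q$ finishes the proof.

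(b) We may assume that $\mathcal S$ is nonempty, so that $d_x\ge1/c_1$. Fix a unit vector $a$, extended by zero outside $\mathcal S$. Then
$$\sum_ta_t\bar x_t=\sum_{l\ge1}G_lw_l,\qquad G_l=\sum_{t>l}a_tF^{t-1-l}.$$
Young's inequality gives $\sum_l\|G_l\|^2\lesssim1$. Since $G_l-FG_{l+1}=a_{l+1}I$, every coordinate vector $e_j$ satisfies
$$\sum_l\|G_le_j\|^2\ge(1+\|F\|)^{-2}.$$

The matrix acting on the unconditioned noise coordinates thus has operator norm $\lesssim1$ and squared Frobenius norm $\gtrsim d_x$. By (19), $\|\sum_ta_t\bar x_t\|\ge c\sqrt{d_x}$, except with probability $2e^{-cd_x}$.

By part (a), the map $a\mapsto\sum_ta_t\bar x_t$ has norm at most $C\sqrt{d_x}$, except with probability $e^{-d_x}$. It therefore suffices to take a union bound over a net of constant mesh, which has size at most $C^{c_1d_x}$. For small $c_1$, the total failure probability is below $0.01$. ∎
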